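# Near-Linear Computation of Least-Squares Locally Monotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

De la Vega and Restrepo proved that the locally monotonic regressions of degree $\alpha$ of a signal are obtained by flatting segments of length at most $2\alpha-3$. This leaves on the order of $\alpha$ candidate segments per sample. We construct a list with $O(\log\alpha)$ segments per sample such that every regression can be obtained with at least one of any two adjacent flatted segments in the list. This holds for all sums of differentiable, strictly convex sample losses. For the Euclidean metric, no list chosen from local data can achieve a smaller order of worst-case density. As an application, we compute an exact least-squares regression of a real signal of length $n$ in $O(n\log^2\alpha)$ real arithmetic operations, square roots included.

## I. INTRODUCTION

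A signal is locally monotonic of degree $\alpha$, or lomo-$\alpha$, if any $\alpha$ consecutive samples of it are monotonic. Restrepo and Bovik (1) proposed smoothing a signal by replacing it with a nearest lomo-$\alpha$ signal. The feasible set is not convex, and their algorithms take exponential time.

De la Vega and Restrepo (2) showed, for the Euclidean metric, that only segments of length at most $2\alpha-3$ have to be replaced by their averages. They derived a polynomial algorithm for $\alpha=3$. For general $\alpha$, a routine dynamic program over these segments takes $O(n\alpha\log\alpha)$ operations. Any method that examines all of them is at least quadratic when $\alpha$ is proportional to $n$. Sidiropoulos (3) gave an $O(|\mathcal A|^2\alpha n)$ algorithm for outputs restricted to a finite alphabet $\mathcal A$.

The length $2\alpha-3$ cannot be lowered, but the number of candidates can. We show that a list of $O(n\log\alpha)$ segments supplies at least one of any two adjacent flatted segments (Theorem 1). For lists chosen from local data, both the logarithm and the restriction to one segment out of two are unavoidable (Theorem 2). The remaining segments can be found without enumerating them. For weighted least squares, this gives an exact algorithm with $O(n\log^2\alpha)$ real arithmetic operations (Theorem 3). We know of no earlier exact algorithm whose cost per sample is $o(\alpha)$.

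## II. BASIC RESULTS

Let $n\ge\alpha\ge3$, let $L=\alpha-1$, and let $\mathbf x=[x_1,\dots,x_n]$ be a real signal. For each $k$, let $f_k:\mathbb R\to\mathbb R$ be differentiable and strictly convex, with its minimum at $x_k$. The *cost* of a signal $\mathbf s$ is $\sum_k f_k(s_k)$. A *regression* is a lomo-$\alpha$ signal of least cost. One exists, since the feasible set is closed and the cost is coercive. The Euclidean case is $f_k(t)=(t-x_k)^2$; all weighted $\ell_q$ metrics with $1<q<\infty$ are also covered.

The integers $0,\dots,n$ are called *cuts*. For cuts $i<j$, the *segment* $(i,j]$ consists of the samples $i+1,\dots,j$. Put
$$C_{ij}(t)=\sum_{i<k\le j}f_k(t),\qquad C_{ii}=0,$$
and let $p(i,j)$ be the minimizer of $C_{ij}$. It lies in $I=[\min_k x_k,\max_k x_k]$, and in the Euclidean case it is the average of the segment. *Flatting* $(i,j]$ means setting its samples to $p(i,j)$. We often use the identity
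$$\operatorname{sign}C'_{ij}(t)=\operatorname{sign}\big(t-p(i,j)\big).\tag{A}$$
It implies that $p(i,j)$ lies between $p(i,k)$ and $p(k,j)$ when $i<k<j$.

A *signed segmentation* of a signal on $(0,m]$ consists of cuts $0=k_0<\dots<k_q=m$ with signs $\varepsilon_0,\dots,\varepsilon_q\in\{+1,-1\}$. The signal must have a constant *level* $v_r$ on each *block* $(k_{r-1},k_r]$, and we require:

- **(S1)** $\varepsilon_r(v_{r+1}-v_r)\ge0$ for $0<r<q$.
- **(S2)** $k_r-k_{r-1}\ge\delta(\varepsilon_{r-1},\varepsilon_r)$, where $\delta(\varepsilon,\varepsilon')$ is $0$ if $\varepsilon=\varepsilon'$ and $L$ otherwise.

The *slack* of a block is its length minus its value of $\delta$.

**Lemma 1:** *A signal of length $n$ is lomo-$\alpha$ if and only if it has a signed segmentation.*

**Proof:** A signal fails to be lomo-$\alpha$ exactly when it has a strict rise and a strict fall at cuts less than $L$ apart. In a signed segmentation, a rise and a fall have opposite signs, so a block of length at least $L$ lies between them.

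Conversely, cut a lomo-$\alpha$ signal at its jumps, and give each cut the sign of its jump. Give the cuts $0$ and $n$ the sign of the nearest jump, or $+1$ if there is none. Then (S1) and (S2) hold. ∎

We call the segmentation just constructed *canonical*.

**Lemma 2:** *Let $(a,b]$ be a canonical block of a regression, with level $v$, slack $G$, and signs $\varepsilon$ at $a$ and $\varepsilon'$ at $b$. Then:*

*(a) $p(a,k)=v$ for $k=b$ and for $a+L\le k\le b-L$;*

*(b) $\varepsilon p(a,k)\ge\varepsilon v$ for $a<k\le a+G$, and $\varepsilon'p(k,b)\le\varepsilon'v$ for $b-G\le k<b$.*

**Proof:** All canonical jumps are strict, so small changes of level preserve (S1) at the existing cuts.

For (a), change the level on $(a,k]$ slightly in either direction. If $k<b$, add the cut $k$ with the sign of the new jump; both new blocks have length at least $L$. The signal remains lomo-$\alpha$, so $C'_{ak}(v)=0$.

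For the first inequality in (b), we may assume $k<b$, by (a). Add the cut $k$ with sign $\varepsilon$, and give $(a,k]$ the level $v-\varepsilon\eta$, with $\eta>0$ small. This block has equal signs, and $(k,b]$ has length at least $\delta(\varepsilon,\varepsilon')$. The signal therefore remains lomo-$\alpha$. Hence $\varepsilon C'_{ak}(v)\le0$, and (A) applies. The second inequality follows in the same way, with the level $v+\varepsilon'\eta$ on $(k,b]$. ∎

**Lemma 3:** *Let $K$ be a set of cuts larger than $i$, let $k\in K$, let $u=p(i,k)$, and let $\varepsilon$ be a sign. Suppose that $\varepsilon p(k',k)\le\varepsilon u$ for all $k'<k$ in $K$, and that $\varepsilon p(k,k')>\varepsilon u$ for all $k'>k$ in $K$. Then $k$ is the largest minimizer of $\varepsilon p(i,\cdot)$ on $K$.*

**Proof:** We have $C'_{ik}(u)=0$. For $k'<k$, it follows that $\varepsilon C'_{ik'}(u)=-\varepsilon C'_{k'k}(u)\le0$, so $\varepsilon p(i,k')\ge\varepsilon u$. For $k'>k$, it follows that $\varepsilon C'_{ik'}(u)=\varepsilon C'_{kk'}(u)<0$, so $\varepsilon p(i,k')>\varepsilon u$. ∎

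We now define the list. Let $H\ge1$ be an integer. For each cut $i$, each $\delta\in\{0,L\}$ and each sign $\varepsilon$, consider the segments that start at $i$ and have length in $[\delta,\delta+H]$. If there are any, select the longest of those that minimize $\varepsilon p$. Do the same with the segments that end at $i$. The selected segments form a set $\mathcal D_H$ with at most $8n$ members. Note that $\mathcal D_1$ contains all segments of length one.

Let $\mathcal D_0$ be the set of segments of length $L$, and put
$$\mathcal D=\mathcal D_0\cup\bigcup_{\substack{H=1,2,4,\dots\\ H<4L}}\mathcal D_H,\qquad \mathcal N_H=\mathcal D_0\cup\mathcal D_H\cup\mathcal D_{2H}.$$

**Theorem 1:** *For losses as above, the list $\mathcal D$ has at most $(8\lceil\log_2L\rceil+17)\,n$ members. Every lomo-$\alpha$ regression is obtained by flatting the blocks of a signed segmentation in which all blocks have length at most $2\alpha-3$, and at least one of any two adjacent blocks belongs to $\mathcal D$.*

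*More precisely, a block outside $\mathcal D$ is a canonical block, with its canonical signs and with slack $1\le G<2L$. Its neighbors belong to $\mathcal N_H\subseteq\mathcal D$, where $H$ is the power of two with $H\le G<2H$.*

**Proof:** There are $\lceil\log_2L\rceil+2$ powers of two below $4L$, which gives the count.

Consider adjacent canonical blocks $(i,k]$ and $(k,j]$, with levels $u,v$ and slacks $g,h$, where $g+h\ge1$. Let $H'$ be the largest power of two not exceeding $g+h$. We claim that the left block is in $\mathcal D_{H'}$ if $g\le h$, and that the right block is in $\mathcal D_{H'}$ if $h\le g$.

By reversing time, it is enough to treat $g\le h$. Then $g\le H'\le g+h$. Write $k=i+\delta+g$, and let $\varepsilon$ be the sign at $k$. Let $K$ be the set of cuts $k'>i$ with $\delta\le k'-i\le\delta+H'$. This set contains $k$ and lies in $[k-g,k+h]$. Lemma 2(b), applied to each of the two blocks, gives for $k'\in K$
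$$\varepsilon p(k',k)\le\varepsilon u\quad\text{if }k'<k,\qquad \varepsilon p(k,k')\ge\varepsilon v>\varepsilon u\quad\text{if }k'>k.$$
Since $u=p(i,k)$, Lemma 3 proves the claim.

Next, split each canonical block $(a,b]$ of length at least $2L$ at all the cuts in $[a+L,b-L]$, and give these cuts the sign of $a$. The first and last pieces have length $L$, and the others have length one. So (S1) and (S2) still hold, and all pieces are in $\mathcal D$. If $v$ is the level of the block, Lemma 2(a) gives $C'_{ak}(v)=0$ at each new cut and at $k=b$. Taking differences shows that flatting each piece gives the level $v$. All blocks now have length at most $2L-1=2\alpha-3$.

Let $B$ be a block outside $\mathcal D$. It is an unsplit canonical block. Its slack $G$ is positive, since a block of slack zero has length $L$. A neighbor of $B$ that came from a split block is in $\mathcal D_0$.

Any other neighbor is canonical, with some slack $g<2L$. Apply the claim to this pair. We have $H'<4L$ and $B\notin\mathcal D$, so $g<G$ and the neighbor is in $\mathcal D_{H'}$. Finally, $H\le g+G<4H$ gives $H'\in\{H,2H\}$. ∎

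The rest of this section concerns the Euclidean metric and shows in what sense Theorem 1 is sharp.

First, the length $2\alpha-3$ is needed. Take $\mathbf x=[-T,L-1,L-2,\dots,1-L,T]$. The cost of $[-T,0,\dots,0,T]$ does not depend on $T$, so for large $T$ every regression rises at the cuts $1$ and $2L$. No cut between these is at distance at least $L$ from both. The regression is therefore nondecreasing, and so equals $[-T,0,\dots,0,T]$. Its middle block has length $2L-1$, and no proper initial part of that block has average zero in $\mathbf x$.

To treat the size of the list, we show that remote samples can decide which part of a given stretch is regressed monotonically.

**Lemma 4:** *Let $\mathbf y$ be a signal of length $L-1$, and let $R\ge0$. There are $\eta>0$, a cut $z$, and signals $\mathbf x^{ab}$ of a common length, for $0\le a<b\le L-1$, with these properties:*

*(a) All the $\mathbf x^{ab}$ equal $\eta\mathbf y$ on $(z,z+L-1]$, and they agree on the $R$ samples on either side of it.*

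*(b) Every Euclidean regression of $\mathbf x^{ab}$ rises strictly at $z+a$ and at $z+b$. Between these cuts it equals the nondecreasing least-squares regression of $\eta[y_{a+1},\dots,y_b]$.*

**Proof:** Take an odd $m\ge3$ with $(m-1)L\ge R$. Put $N=2m$, $n=(N+1)L-1$ and $z=mL$. Let $\mathbf x^0$ have a spike $(-1)^rL$ at sample $rL$, for $1\le r\le N$, and be zero elsewhere. The segments of length $L$ are
$$W_r(o)=\big((r-1)L+o,\ rL+o\big],\qquad 1\le r\le N,\quad 0\le o<L.$$

We first show that the regressions of $\mathbf x^0$ are exactly the signals
$$\mathbf s^o=\sum_r(-1)^r\,\mathbf 1_{W_r(o_r)},\qquad 0\le o_1\le\dots\le o_N<L.$$
These are lomo-$\alpha$ and have cost $\|\mathbf x^0\|^2-NL$. By Lemma 2(a), a regression $\mathbf s$ has cost $\|\mathbf x^0\|^2-\langle\mathbf x^0,\mathbf s\rangle$.

Consider a canonical block of $\mathbf s$ of largest absolute level. If this level is nonzero, the block is an interior extremum or an end block containing a spike. In both cases its length is at least $L$. Every segment sum of $\mathbf x^0$ is $0$ or $\pm L$, so $|s_k|\le1$ for all $k$, and $\langle\mathbf x^0,\mathbf s\rangle\le NL$. Optimality forces equality, that is, $s_{rL}=(-1)^r$ for all $r$. Each block containing a spike then has length exactly $L$, and the other blocks have level zero. This proves the assertion.

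Now define $\mathbf d=\mathbf d^{ab}$ by requiring that it equal $\mathbf y$ on $(z,z+L-1]$ and that
$$(-1)^r\sum_{k\in W_r(o)}d_k=\begin{cases}NL\cdot\mathbf 1_{\{o=a\}},&r=1,\\ -o,&1<r\le m,\\ o,&m<r<N,\\ NL\cdot\mathbf 1_{\{o=b\}},&r=N.\end{cases}$$
Working outward from the central stretch, each equation determines one new sample. Only the first $L$ and the last $L$ samples depend on $a$ and $b$. Thus $\mathbf x^{ab}=\mathbf x^0+\eta\mathbf d^{ab}$ satisfies (a).

In $\langle\mathbf d,\mathbf s^o\rangle$, the sum of the terms with $1<r<N$ varies by less than $NL$. A maximizer therefore has $o_1=a$ and $o_N=b$. It follows that the maximizer $\mathbf s^*$ is unique, with $o_r=a$ for $r\le m$ and $o_r=b$ for $r>m$. It rises by one at $z+a$ and at $z+b$.

Let $\mathbf s_\eta$ be any regression of $\mathbf x^0+\eta\mathbf d$. It is at least as close as $\mathbf s^*$ to this signal, and no closer than $\mathbf s^*$ to $\mathbf x^0$. Expanding the squares gives $\langle\mathbf d,\mathbf s_\eta\rangle\ge\langle\mathbf d,\mathbf s^*\rangle$. As $\eta\to0$, the $\mathbf s_\eta$ stay bounded and their limit points are regressions of $\mathbf x^0$. Hence they converge to $\mathbf s^*$.

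So one sufficiently small $\eta$ gives the two strict rises for all pairs $a,b$ and all regressions. No fall lies between the rises, since $b-a<L$. Any small change between them that keeps this part nondecreasing keeps the signal lomo-$\alpha$. This part is therefore a local solution of the nondecreasing regression problem, and by convexity it is the global one. ∎

A *rule* assigns a list of segments to each signal. It is *local* if there is a radius $R$, possibly depending on $\alpha$, with the following property: when two signals of equal length agree on a segment and on the $R$ samples on either side, that segment is listed for both or for neither.

The list in (2) is given by a local rule. So is $\mathcal D$, with $R=5L$. Each member of $\mathcal D$ is selected at one of its own ends, so $\mathcal D$ has $O(L\log L)$ members inside any stretch of $L-1$ samples.

**Theorem 2:** *Fix $\alpha$ and a local rule, and use the Euclidean metric.*

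*(a) Suppose that every signal has a regression obtained by flatting the segments of a partition, all of them listed. Then, for some signal, the rule lists all $L(L-1)/2$ segments of a stretch of $L-1$ samples.*

*(b) Suppose instead that the partition is only required to have one of any two adjacent segments listed. Then, for some signal, the rule lists at least $\frac L4(\log_2L-3)$ segments inside a stretch of $L-1$ samples.*

**Proof:** Apply Lemma 4 with the radius of the rule. Inside the central stretch, the rule lists the same segments for all the $\mathbf x^{ab}$. We count cuts from $z$. A partition that yields a regression of $\mathbf x^{ab}$ must use the cuts $a$ and $b$.

For (a), take $\mathbf y$ strictly decreasing. The regression is constant on $(a,b]$, and no proper initial part of $(a,b]$ has the same average as the whole. Hence every $(a,b]$ is listed.

For (b), let $2^{\nu(k)}$ be the largest power of two dividing $k$. Choose $\mathbf y$ with partial sums $S_k=-L^{\nu(k)}$ for $1\le k<L$. The levels of a nondecreasing least-squares regression are the slopes of the greatest convex minorant of the partial sums (4).

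Put $e=\lfloor\log_2L\rfloor$. For $0<k<2^e$ and $1\le t<2^{\nu(k)}$, take $a=k-t$ and $b=k+t$. Every $j\ne k$ in $[a,b]$ satisfies $S_k/L\le S_j<0$. At the intermediate integers, the chords from $(k,S_k)$ to $(a,S_a)$ and to $(b,S_b)$ lie below $S_k/t<S_k/L$. So the minorant on $[a,b]$ has vertices at $a,k,b$ and touches no other point $(j,S_j)$.

The partition must therefore contain $(k-t,k]$ and $(k,k+t]$, and one of them is listed. Different pairs $(k,t)$ give different segments, because $k$ is the end with the larger $\nu$. The number of pairs is
$$\sum_{r=1}^{e-1}2^{e-1-r}(2^r-1)=(e-2)2^{e-1}+1\ \ge\ \tfrac L4(\log_2L-3).\qquad∎$$

## III. AN APPLICATION

We now turn Theorem 1 into an algorithm. We count real arithmetic operations, comparisons, memory accesses, and three *loss operations*: evaluating $C_{ij}(t)$, finding $p(i,j)$, and solving $C_{ij}(t)=c$.

For weighted least squares, $f_k(t)=\omega_k(t-x_k)^2$ with $\omega_k>0$, and $C_{ij}$ is a quadratic whose coefficients are differences of prefix sums. After $O(n)$ preparation, each loss operation takes $O(1)$ arithmetic operations and at most one square root.

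We use two known tools.

**(P)** *Pooling adjacent violators* (4), (5), (6). The nondecreasing regression of $(a,z]$ has cuts $a=k_0<\dots<k_q=z$ and strictly increasing levels $w_r=p(k_{r-1},k_r)$. They satisfy
$$p(k,k_r)\le w_r\quad(a\le k<k_r),\qquad p(k_{r-1},k)\ge w_r\quad(k_{r-1}<k\le z).$$
Within a block these are the optimality conditions, and they extend across blocks by (A). The pooling algorithm scans from either end. It keeps the regression of the scanned part on a stack, at amortized cost $O(1)$ per sample. We store the stack in an array. The nonincreasing case is symmetric.

**(M)** *Matrix searching* (7). Suppose an $r\times c$ matrix satisfies $A_{ij}+A_{i'j'}\le A_{ij'}+A_{i'j}$ whenever $i<i'$ and $j<j'$. Then all its row minima can be found with $O(r+c)$ operations and evaluations of entries.

**Lemma 5:** *The sets $\mathcal D_H$ that form $\mathcal D$ can be computed in $O(n\log^2\alpha)$ operations.*

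**Proof:** By symmetry, consider segments starting at $i$, with $\varepsilon=+1$. Suppose the regression of $(a,z]$ is on the stack, where $i<a$. Put $w_{q+1}=\infty$, and let $r\ge0$ be the first index with $p(i,k_r)<w_{r+1}$. This inequality persists for larger indices, so $r$ can be found by binary search. If $r>0$, then $p(i,k_{r-1})\ge w_r$, and hence $p(i,k_r)\ge w_r$. By (P) and Lemma 3, $k_r$ is the largest minimizer of $p(i,\cdot)$ on $[a,z]$.

For fixed $H$ and $\delta$, the ranges to be searched have a common size, at most $H+1$, unless they are truncated at $n$. Divide the cuts into consecutive groups of that size. Each range consists of a final part of one group and an initial part of the next, either of which may be empty. Scan every group in both directions, and search each part when its regression is on the stack.

This takes $O(n\log 2H)$ operations for each $H$. Finally, identify repeated segments by radix sorting their ends. ∎

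A *head* $(a,\varepsilon,\tau,c)$ is a signal on $(0,a]$ with a signed segmentation, having sign $\varepsilon$ at $a$, last level $\tau\in I$, and cost $c$. We store its last block and a pointer to the preceding head. There are also two *empty heads*, $(0,+1,\min I,0)$ and $(0,-1,\max I,0)$. A head can be extended by a block $(a,b]$, with level $v$ and final sign $\varepsilon'$, whenever $\varepsilon v\ge\varepsilon\tau$ and $b-a\ge\delta(\varepsilon,\varepsilon')$.

A *request* $(b,\varepsilon',\sigma)$ is *served* by any head $(b,\varepsilon',v,c)$ with $\varepsilon'v\le\varepsilon'\sigma$. The next lemma handles the blocks outside $\mathcal D$.

**Lemma 6:** *Fix a cut $z$, signs $\varepsilon,\varepsilon'$, and $M\ge2$, and let $\delta=\delta(\varepsilon,\varepsilon')$. Suppose we are given at most $M$ heads of sign $\varepsilon$ ending in $[z-M,z]$, and at most $M$ requests of sign $\varepsilon'$ at cuts in $(z+\delta,z+\delta+M]$. Call the extension of a given head $(a,\varepsilon,\tau,c)$ by $(a,b]$, at level $v\in I$, regular for the request $(b,\varepsilon',\sigma)$ if*
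$$\varepsilon v\ge\varepsilon\tau,\quad\text{and}\quad\varepsilon v\le\varepsilon p(a,k)\ \text{ for } a<k\le z;\tag{B}$$
$$\varepsilon'v\le\varepsilon'\sigma,\quad\text{and}\quad\varepsilon'v\ge\varepsilon'p(k,b)\ \text{ for } z+\delta\le k<b.\tag{C}$$
*In $O(M\log M)$ operations, creating $O(M)$ new heads, we can serve every request that has a regular extension by a head costing no more than any of its regular extensions.*

**Proof:** By reflecting the levels, assume $\varepsilon=+1$.

*Step 1: the heads.* For a cut $a\in[z-M,z)$, let $(a,\pi(a)]$ be the first block of the nondecreasing regression of $(a,z]$, and let $\rho_a$ be its level. Put $\rho_z=\infty$. One scan computes all of these. By (P),
$$\rho_a=\min_{a<k\le z}p(a,k),\qquad \rho_a<\rho_{\pi(a)}.$$
Thus (B) says that $\tau\le v\le\rho_a$. Discard the given heads with $\tau>\rho_a$.

Define the *value* of a head at $v$ to be $\phi(v)=c+C_{az}(v)$. For two heads ending at $a\le a'$, the first value minus the second is $C_{aa'}(v)$ plus a constant. By (A), this difference is nonincreasing for $v\le\rho_a$.

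Sweep $v$ upward through $I$, keeping a sequence of *active* heads ordered by their ends. Each active head satisfies $\tau\le v\le\rho_a$. A head is deleted if another active head has no larger end and no larger value; deletions are made one at a time. Along the sequence, the ends then strictly increase and the values strictly decrease. There are three kinds of events, processed in this order when they coincide:

1. *Crossing.* Two neighbors reach equal values, and the later one is deleted.
2. *Insertion.* The sweep reaches the last level $\tau$ of a given head, which becomes active.
3. *Replacement.* The sweep reaches $\rho_a$ for an active head ending at $a$. That head is replaced by its extension by $(a,\pi(a)]$, with level $\rho_a$ and sign $+1$. The new head has the same value at this $v$.

No head ending at $a$ becomes active after a replacement at $a$. Hence there are at most $M$ replacements. Every crossing causes a deletion, so there are $O(M)$ events and deletions in all.

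Each of these takes $O(\log M)$ operations, using a balanced search tree and a priority queue. Indeed, a new head is compared with its predecessor and with any head having the same end, and the heads it eliminates are consecutive. The next crossing of two neighbors is found by one loss operation, and is updated whenever the neighbors change.

Let $F(v)$ be the value of the last active head after the events at $v$. We claim that every given head satisfies
$$F(v)\le\phi(v)\qquad\text{for } v\in I,\ \tau\le v\le\rho_a.\tag{D}$$

To prove this, we show that from its insertion until the replacements at level $\rho_a$, some active head has end $a''\le a$ and value at most $\phi(v)$. Between events, this property persists by the monotonicity of differences noted above. It persists under deletions by definition. If the head ending at $a''$ is replaced at a level $\rho_{a''}<\rho_a$, then $\pi(a'')\le a$. Otherwise we would have $a''<a<\pi(a'')$, and (P) would give $\rho_a\le p(a,\pi(a''))\le\rho_{a''}$. So the property also persists under these replacements. Finally, no event increases the least active value, which covers $v=\rho_a$. This proves (D).

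*Step 2: the requests.* For each request, (C) defines a closed interval $J\subseteq I$. Ignore the request if $J$ is empty. One scan from $z+\delta$ gives all these intervals, because the extreme value of $p(k,b)$ is the last level of a monotonic regression of $(z+\delta,b]$.

Mark the ends of $I$, the ends of the intervals $J$, and the levels of the events. The marked points and the open gaps between them form $O(M)$ ordered *cells*. Drop the initial cells in which no head is active. In each remaining cell $X$, the last active head is fixed; let $\phi_X$ be its value function.

For a request $Q$ at the cut $b$, and a cell $X$ in its interval, put
$$A(Q,X)=\min_{v\in\overline X}\big(\phi_X(v)+C_{zb}(v)\big).$$
If the head of $X$ has end $a$ and cost $c$, the function being minimized is $c+C_{ab}$. Its minimum is at the point of $\overline X$ nearest to $p(a,b)$, so an entry takes $O(1)$ operations.

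Every entry is the cost of a valid extension serving $Q$. Indeed, the chosen level lies in $J$, it is at least the last level of the head, and $b-a>\delta$. By (D), the least entry in the row of $Q$ is at most the cost of any regular extension. It remains to find the row minima.

Let $Q,Q'$ be requests at cuts $b\le b'$. For a cell $X$ in both intervals, $A(Q',X)-A(Q,X)$ lies between the minimum and the maximum of $C_{bb'}$ on $\overline X$. By (C) and (A), the function $\varepsilon'C_{bb'}$ is nondecreasing on the interval of $Q'$. Therefore, if $X$ precedes $Y$ and both cells lie in both intervals,
$$\varepsilon'\big[A(Q',X)-A(Q,X)\big]\le\varepsilon'\big[A(Q',Y)-A(Q,Y)\big].$$
So every fully defined submatrix satisfies the hypothesis of (M), after reversing its columns if $\varepsilon'=+1$.

Build a balanced binary tree over the cells. Taking the requests in order of their cuts, assign each to the $O(\log M)$ nodes that partition its range of cells. At each node, apply (M) to the assigned requests and the cells below the node. The total number of rows and columns is $O(M\log M)$. For each request, keep the best result and create the corresponding head. ∎

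**Theorem 3:** *For losses as in Section II, a lomo-$\alpha$ regression can be computed deterministically with $O(n\log^2\alpha)$ operations, counting each loss operation as one, and $O(n\log\alpha)$ storage. In particular, an exact weighted least-squares regression takes $O(n\log^2\alpha)$ real arithmetic operations, square roots included.*

**Proof:** Compute $\mathcal D$. For each $(i,j]\in\mathcal D$ and each sign $\varepsilon$, create the request $(i,\varepsilon,p(i,j))$. Add two *final requests*, $(n,+1,\max I)$ and $(n,-1,\min I)$. Each request keeps the cheapest head found so far that serves it. Record the two empty heads at the cut $0$. Then, for $z=0,\dots,n$, perform these steps:

1. Offer each request at $z$ the cheapest head recorded at $z$ that serves it.
2. For each $(z,j]\in\mathcal D$, extend the heads kept by its requests by the block $(z,j]$, at level $p(z,j)$, with every final sign allowed by (S2). Record the results at $j$.
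3. For each power of two $H<2L$ dividing $z$, and each pair of signs, apply Lemma 6. Use the recorded heads ending in $(z-2H,z]$ that are empty or have their last block in $\mathcal N_H$. Use the requests at cuts in $(z+\delta,z+\delta+2H)$ that are final or belong to segments in $\mathcal N_H$.

Return the cheapest head kept by a final request. By Lemma 1, it is a lomo-$\alpha$ signal.

*Optimality.* Fix a regression, with the segmentation of Theorem 1, and let $c_k$ be its cost on $(0,k]$. Consider the requests of those of its blocks that lie in $\mathcal D$, together with the final request, each with the sign given by this segmentation. We show by induction on $b$ that such a request at $b$ keeps a head of cost at most $c_b$ after Step 1 at $b$. For a block $(b,j]$, Step 2 then records a head with the correct last block, level and sign, and with cost at most $c_j$.

For $b=0$, an empty head suffices. Otherwise, let $(a,b]$ be the preceding block. If it is in $\mathcal D$, the assertion follows from the induction hypothesis, (S1) and Step 1.

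Suppose it is not in $\mathcal D$, and take $G$ and $H$ as in Theorem 1. The request is final or belongs to a segment in $\mathcal N_H$. Also, either $a=0$ or the block ending at $a$ is in $\mathcal N_H$. In both cases the corresponding head is recorded at $a$, with cost at most $c_a$.

Since $G\ge H$, there is a multiple $z$ of $H$ with $a\le z<a+G=b-\delta$. Since $G<2H$, this head and this request both take part in Step 3 at $z$. The extension at level $p(a,b)$ satisfies (B) and (C), by (S1) and Lemma 2(b). Its cost is at most $c_b$, so Lemma 6 completes the induction. In particular, the returned signal costs at most $c_n$.

*Complexity.* There are $O(n\log\alpha)$ requests and recorded heads, and $O(L)$ of them at any one cut. Step 1 is done by sorting the levels and taking running minima. Steps 1 and 2 therefore take $O(n\log^2\alpha)$ operations in all.

A segment in $\mathcal N_H$ has length in $[1,2H]\cup[L,L+2H]$. If one of its ends lies in a given range of $2H$ cuts, then it was selected at one of $O(H)$ cuts, each of which contributes $O(1)$ segments. Hence Lemma 6 applies with $M=O(H)$. Its input is retrieved in $O(H)$ operations by indexing each $\mathcal D_H$ by both ends.

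For each $H$ there are $O(n/H)$ applications, which cost $O(n\log 2H)$ operations and create $O(n)$ heads. Summing over $H$ and adding the cost of Lemma 5 gives both bounds. ∎

## IV. CONCLUSION

The theorem of (2) has been strengthened and extended to differentiable, strictly convex losses: $O(\log\alpha)$ candidates per sample supply one of any two adjacent flatted segments. For the Euclidean metric, this density has the best possible order among local rules. For weighted least squares, the resulting algorithm uses $O(n)$ operations for fixed $\alpha$ and $O(n\log^2n)$ for every $\alpha$. Unlike the Viterbi method of (3), it needs no finite alphabet.

Several techniques in Section III come from earlier work. The binary search of Lemma 5 is essentially the one used for segments of maximum average in (8). Keeping the cost as a function of the last level is the idea behind functional pruning (9), (10). Matrix searching has been applied to reduced isotonic regression (11), and to subsequences whose monotonic runs have a minimum length (12). Theorem 1 is what allows these tools to work with only $O(n)$ candidates at each scale.

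Theorem 2 concerns lists of segments and gives no lower bound on running time. We do not know whether the factor $\log^2\alpha$ can be removed. Our proofs do not cover the $\ell_1$ or $\ell_\infty$ metrics.
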